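# Smooth dead-beat model predictive control for nonlinear and time-varying discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dead-beat model predictive control (MPC) is developed for smooth systems with any number of inputs, driven by a known signal from a compact, shift-invariant family. The linearization along each signal is assumed controllable in $\nu$ steps, and no other rank condition is imposed. For linear time-varying systems, an explicit recursion gives a memoryless gain that depends smoothly on a $\nu$-step forecast and zeroes every state in $\nu$ steps. For nonlinear systems, a smooth feedback does the same near the origin. If the state Jacobian is invertible, the controllability assumption is also necessary. In general, the forecast cannot be shortened and the feedback cannot be analytic. Under compact constraints containing the origin in their interior, an MPC with a smooth cost, solved to global optimality, is dead-beat on its whole feasible set.

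**Keywords:** Model predictive control; dead-beat control; nonlinear systems; time-varying systems; constrained control

## 1. Introduction

A dead-beat controller removes the state error exactly, in finitely many steps. For constant linear systems, the theory goes back to Kalman [1] and is surveyed in [2]. Multi-input gains are usually computed from a staircase form, whose block sizes come from a sequence of rank decisions [3, 4].

Zhu [5] obtained dead-beat control of single-input linear systems from MPC with horizon equal to the state dimension. In that setting only one input sequence meets the terminal equality. Each new plan must therefore be the tail of the previous one, and the state arrives when first predicted.

This argument needs a square, invertible reachability matrix. Along the trajectories of a nonlinear system, the matrix can pass through singularities, even with one input. A longer horizon may restore controllability, but uniqueness is then lost. MPC with a terminal equality remains stabilizing [6, 7], yet it can postpone arrival forever. Scheduling the dead-beat gains of the frozen systems does not help, because a product of nilpotent matrices need not vanish.

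Dead-beat results are available for periodic linear systems [8] and for time-varying single-input single-output systems [9]. For nonlinear systems, the constructions in [10, 11] do not in general give continuous feedback. Flat systems admit dead-beat tracking where their flat parametrization is regular [12]. Nonsmooth costs can also produce finite settling [13, 14], and dead-beat policies are used inside the predictions of robust MPC [15]. To our knowledge, it was not known whether controllability of the linearization alone suffices for exact tracking by a smooth feedback with neither a clock nor a stored plan.

This paper shows that it does. The *main contributions* are:

1. For linear time-varying systems, we construct an explicit smooth plan that reproduces its own tail, however the intermediate ranks change (Theorem 1).
2. For nonlinear systems, $\nu$-step controllability of the linearization is sufficient for smooth local dead-beat control in $\nu$ steps. It is necessary when the state Jacobian is invertible (Theorem 2). The horizon and the regularity are optimal in general (Theorem 3).
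3. Finite settling extends to the feasible set of a constrained MPC (Theorem 4), and to the domain of attraction of any smooth feedback with a uniformly exponentially stable linearization (Theorem 5).

The main step replaces each rank decision of the staircase reduction [3] by two nested smooth cutoffs. The use of nested cutoffs in place of projections is borrowed from the lifting of nilpotent elements in operator algebras [16].

## 2. Problem formulation

Consider the system
$$x(k+1)=f\big(x(k),u(k),p(k)\big),\qquad f(0,0,p)=0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $p\in\mathbb R^q$, and $f$ is smooth. Throughout, smooth means $C^\infty$.

The signal $p$ belongs to a nonempty family $\mathcal P$ of sequences $\mathbb Z\to\mathbb R^q$. The family is uniformly bounded, closed under pointwise limits, and invariant under time shifts. Its windows of any fixed length therefore form a compact set.

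Tracking is a special case. If $(\bar x,\bar u)$ is a reference trajectory of $x^+=g(x,u)$, the error obeys (1) with $p=(\bar x,\bar u)$ and $f=g(\bar x+x,\bar u+u)-g(\bar x,\bar u)$.

In Section 4, the system is subject to
$$x\in\mathcal X,\qquad u\in\mathcal U, \tag{2}$$
where both sets are compact and contain the origin in their interior.

The linearization of (1) at the origin is
$$x(k+1)=A_kx(k)+B_ku(k), \tag{3}$$
with $[A_k\;\,B_k]=D_{(x,u)}f(0,0,p(k))$. Its $\nu$-step reachability matrix is
$$S_k=\big[A_{k+\nu-1}\cdots A_{k+1}B_k,\ \dots,\ A_{k+\nu-1}B_{k+\nu-2},\ B_{k+\nu-1}\big].$$
The controllability condition is
$$\operatorname{rank}S_0=n\quad\text{for every }p\in\mathcal P. \tag{C$_\nu$}$$

A *feedback with horizon $H$* is a law
$$u(k)=\kappa\big(x(k),p(k),\dots,p(k+H-1)\big),\qquad \kappa(0,\cdot)=0 .$$
It is *locally dead-beat in $T$ steps* if there is $r>0$ such that $x(T)=0$ whenever $|x(0)|\le r$ and $p\in\mathcal P$. The state then stays at zero. The goal is a smooth feedback with $H=T=\nu$.

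## 3. Unconstrained dead-beat MPC

### 3.1. Linear time-varying systems

Fix a smooth $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a threshold $\delta>0$, define
$$\varphi(s)=\sigma(4s/\delta),\qquad \gamma(s)=\sigma(2s/\delta),\qquad \eta(s)=\varphi(s)/s,$$
with $\eta(0)=0$. These functions act on symmetric matrices through their eigenvalues. They satisfy
$$(1-\varphi)\gamma=0,\qquad s\,\eta(s)=\varphi(s),\qquad 0\le\eta\le 4/\delta, \tag{4}$$
and $\varphi(s)=\gamma(s)=1$ for $s\ge\delta$.

The gain is computed in two passes. The first subscript below is a level and the second is time.

The forward pass starts from $A_{0,k}=A_k$ and $M_{0,k}=B_kB_k^T$:
$$
\begin{aligned}
F_{j,k}&=\varphi(M_{j,k}),\qquad G_{j,k}=\gamma(M_{j,k}),\\
A_{j+1,k}&=A_{j,k}\,(I-F_{j,k-1}),\\
M_{j+1,k}&=A_{j,k}F_{j,k-1}A_{j,k}^T+G_{j,k}.
\end{aligned}\tag{5}
$$
The backward pass starts from $Y_{\nu,k}=0$ and runs over $j=\nu-1,\dots,0$:
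$$Y_{j,k}=\eta(M_{j,k})\big(I+A_{j,k+1}^T\,Y_{j+1,k+1}\,A_{j+1,k+1}\big). \tag{6}$$
The control is
$$u(k)=-K_kx(k),\qquad K_k=B_k^TY_{0,k}A_k. \tag{7}$$

The matrices $A_{j,l}$ and $M_{j,l}$ involve only the data at times $l-j,\dots,l$. Hence $K_k$ is a fixed function of the forecast
$$\mathcal D_k=(A_l,B_l)_{k\le l\le k+\nu-1}.$$

**Theorem 1.** *Consider (3) with arbitrary matrix sequences, under the control (5)–(7). Let $a\ge1$ and $w>0$. Then:*

1) *If*
$$M_{\nu-1,k+\nu-1}\succeq\delta I, \tag{8}$$
*then $x(k+\nu)=0$ for every $x(k)$. Moreover, the inputs $u(k),\dots,u(k+\nu-1)$ depend only on $x(k)$ and $\mathcal D_k$.*

2) *Condition (8) holds if the matrices in $\mathcal D_k$ have norm at most $a$, $S_kS_k^T\succeq wI$, and*
$$\delta\le w\,c^{1-\nu},\qquad c=4\nu^3a^{2\nu}. \tag{9}$$

3) *The map $\mathcal D_k\mapsto K_k$ is smooth everywhere. On forecasts whose matrices have norm at most $a$, this map and each of its derivatives have bounds independent of $n$ and $m$. In particular, $\|K_k\|\le\sum_{i=1}^{\nu}(4a^2/\delta)^i$.*

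**Proof.** Shift time so that $k=0$. When a level $j$ is fixed, we omit its subscript and mark level $j+1$ by a prime.

1) Associate with level $j$ the closed loop
$$z(l+1)=A_{j,l}z(l)-M_{j,l}v(l),\qquad v(l)=Y_{j,l}A_{j,l}z(l),\qquad l\ge j .$$
Level $0$ is the actual closed loop, with $u(l)=-B_l^Tv(l)$. We prove the following by descending induction on $j$: the sequences $z$ and $v$ vanish for $l\ge\nu$, and they are determined by $z(j)$ and $\mathcal D_0$.

For $j=\nu-1$, condition (8) gives $Y_{\nu-1,\nu-1}=M_{\nu-1,\nu-1}^{-1}$. Thus $z(\nu)=0$, and the assertion holds.

Assume the assertion at level $j+1$. Given a solution $z$ at level $j$, let $z'$ be the solution at level $j+1$ with $z'(j+1)=A_{j,j}z(j)$. We claim that
$$(I-F_l)A_lz(l)=(I-F_l)z'(l+1),\qquad l\ge j. \tag{10}$$
This is true for $l=j$. If it holds at $l$, then (5) gives $A'_{l+1}A_lz(l)=A'_{l+1}z'(l+1)$. By (6),
$$v(l)=\eta(M_l)\big(A_lz(l)+A_{l+1}^Tv'(l+1)\big). \tag{11}$$
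Since $M_l\,\eta(M_l)=F_l$, it follows that
$$z(l+1)=(I-F_l)z'(l+1)-F_lA_{l+1}^Tv'(l+1). \tag{12}$$
Multiplying by $A_{l+1}$ and using (5) yields
$$
\begin{aligned}
A_{l+1}z(l+1)&=A'_{l+1}z'(l+1)-(M'_{l+1}-G_{l+1})v'(l+1)\\
&=z'(l+2)+G_{l+1}v'(l+1).
\end{aligned}
$$
By (4), $(I-F_{l+1})G_{l+1}=0$. Hence (10) holds at $l+1$, and (10)–(12) hold for all $l\ge j$.

The induction hypothesis gives $z'(\nu)=v'(\nu)=0$. Then (12) gives $z(\nu)=0$, so $z$ and $v$ vanish from time $\nu$ on.

For $l\le\nu-1$, the only matrix in (11)–(12) that is not determined by $\mathcal D_0$ is $A_{j,\nu}$. It multiplies $v'(\nu)=0$. This completes the induction.

2) Define the Gramian of level $j$ by
$$W_j=\sum_{l=j}^{\nu-1}\Phi_{j,l}M_{j,l}\Phi_{j,l}^T,\qquad \Phi_{j,l}=A_{j,\nu-1}\cdots A_{j,l+1},$$
where an empty product is $I$. Then $W_0=S_0S_0^T$ and $W_{\nu-1}=M_{\nu-1,\nu-1}$.

For $j\le l\le\nu-1$, (5) gives $\|A_{j,l}\|\le a$ and $0\preceq M_{j,l}\preceq2a^2I$. Comparing eigenvalues,
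$$M_{j,l}\preceq 2a^2G_{j,l}^2+\delta I. \tag{13}$$

Fix $j\le\nu-2$ and a unit vector $y$. Put
$$e^2=y^TW_{j+1}y,\qquad y_l=\Phi_l^Ty,\qquad s_l=A_{l+1}^T(\Phi'_{l+1})^Ty,$$
where $e\ge 0$ and $s_l$ is defined for $j\le l\le\nu-2$. By (5),
$$e^2\ge y^TG_{\nu-1}y+\sum_{l=j}^{\nu-2}s_l^TF_ls_l .$$
The matrices $F_l$ and $G_l$ lie between $0$ and $I$, and $G_l=G_lF_l$. Therefore
$$|G_{\nu-1}y|\le e,\qquad |G_ls_l|\le|F_ls_l|\le e .$$

Also $s_{\nu-2}=y_{\nu-2}$, and for $j<l\le\nu-2$,
$$s_{l-1}-y_{l-1}=A_l^T(s_l-y_l-F_ls_l).$$
It follows that $|s_l-y_l|\le(\nu-1)a^{\nu-1}e$. Hence $|G_ly_l|\le\nu a^{\nu-1}e$ for all $j\le l\le\nu-1$. Together with (13) and $|y_l|\le a^{\nu-1}$, this gives
$$y^TW_jy\le\frac c2\,(e^2+\delta).$$

If $W_j\succeq wc^{-j}I$, then (9) implies $e^2\ge2wc^{-j-1}-\delta\ge wc^{-j-1}$. By induction, $W_{\nu-1}\succeq wc^{1-\nu}I\succeq\delta I$.

3) On a bounded spectral interval, each of $\varphi,\gamma,\eta$ agrees with a smooth compactly supported function $h$. For symmetric $M$, Fourier inversion gives $h(M)=\int\hat h(t)\exp(\mathrm itM)\,dt$.

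By Duhamel's formula, the $d$-th derivative of $\exp(\mathrm itM)$ in symmetric directions has norm at most $|t|^d$. Since $\hat h$ decays rapidly, $h(M)$ is smooth, with derivative bounds independent of the dimension. All other operations in (5)–(7) are sums, products and transposes.

Finally, (4) and (6) give $\|Y_{j,j}\|\le(4/\delta)(1+a^2\|Y_{j+1,j+1}\|)$, which yields the bound on $K_0$. $\square$

The control (7) is an MPC law with horizon $\nu$. At time $k$, extend $\mathcal D_k$ by zero matrices, and let $K_{i|k}$ be the resulting gain for time $k+i$. Solve
$$U^*(k)=\arg\min_{U(k)}\sum_{i=0}^{\nu-1}\big|u(i|k)+K_{i|k}x(i|k)\big|^2 \tag{14}$$
subject to (3), $x(0|k)=x(k)$ and $x(\nu|k)=0$, and apply the first input.

Under (8), Theorem 1 shows that the unique minimizer has zero cost. It consists of exactly the inputs that (7) will apply, and it is linear in $x(k)$ and smooth in $\mathcal D_k$. If (8) holds at all times, then
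$$U^*(k+1)=\big(u^*(1|k),\dots,u^*(\nu-1|k),0\big). \tag{15}$$
So the tail property used in [5] is recovered, although the terminal equality may now have many solutions. For a constant single-input system with $\nu=n$, that equality has one solution, and (7) is the gain of [5].

**Remark 1.** Suppose the hypotheses of part 2) hold at all times. By part 3), forecast errors of size $\varepsilon$ give $\nu$-step transition matrices of norm $O(\varepsilon)$. Small errors therefore preserve exponential stability.

**Remark 2.** Transposing and reversing time gives a dead-beat Luenberger observer for every bounded linear system that is uniformly observable in $\nu$ steps. Its gain depends smoothly on the $\nu$ most recent system matrices, so it needs no forecast.

### 3.2. Nonlinear systems

We now correct the linear plan backward from its terminal point. A correction made in this direction preserves (15). It also conjugates the closed loop to a linear one, an approach used at a single equilibrium in [17].

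**Theorem 2.** *Consider system (1) with the signal family $\mathcal P$.*

1) *If (C$_\nu$) holds, there is a smooth feedback with horizon $\nu$ that is locally dead-beat in $\nu$ steps.*

2) *Suppose every $A_k$ is invertible. If some $C^1$ feedback, with any horizon, is locally dead-beat in $\nu$ steps, then (C$_\nu$) holds.*

**Proof.** 1) Write $z=(x,u)$ and $J(p)=D_zf(0,p)$. Let $\mathcal W$ be the compact set of windows $\pi=(p_0,\dots,p_{\nu-1})$ of signals in $\mathcal P$.

The range of $S_0$ lies in the range of $J(p(\nu-1))$. By shift invariance, $J(p)$ therefore has full row rank at every value of every admissible signal.

By compactness, $\mathcal W$ has a bounded open neighborhood $\Omega$ with two properties. The bounds in part 2) of Theorem 1 hold on $\Omega$ with common constants $a$ and $w$. The right inverses $J^\dagger=J^T(JJ^T)^{-1}$ are smooth and bounded at all entries of windows in $\Omega$. Choose $\delta$ by (9).

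For $\varepsilon>0$, define
$$\rho(z,p)=\big(1-\sigma(|z|^2/\varepsilon^2)\big)\big(f(z,p)-J(p)z\big),\qquad \tilde f(z,p)=J(p)z+\rho(z,p).$$
Then $\tilde f=f$ for $|z|\le\varepsilon$. Taylor's formula gives $\sup_z\|D_z\rho\|=O(\varepsilon)$, uniformly for bounded $p$. For small $\varepsilon$, the contraction principle shows that
$$\Psi_p(z)=z+J(p)^\dagger\rho(z,p)$$
is a diffeomorphism of $\mathbb R^{n+m}$. It fixes $0$, and $D\Psi_p^{-1}=I+O(\varepsilon)$. Since $J(p)\Psi_p(z)=\tilde f(z,p)$,
$$\tilde f\big(\Psi_p^{-1}(y),p\big)=J(p)y. \tag{16}$$

*Construction of the plan.* Given $\pi\in\Omega$ and $\xi\in\mathbb R^n$, let $\zeta_i=(\xi_i,v_i)$, $0\le i<\nu$, be the states and inputs of the linear plan (14) from $\xi_0=\xi$. Thus $\xi_{i+1}=J(p_i)\zeta_i$ and $\xi_\nu=0$. Set $x_\nu=0$, and for $i=\nu-1,\dots,0$ define
$$z_i=(x_i,u_i)=\Psi_{p_i}^{-1}\big(\zeta_i+J(p_i)^\dagger(x_{i+1}-\xi_{i+1})\big). \tag{17}$$
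By (16), $\tilde f(z_i,p_i)=x_{i+1}$. So (17) is a trajectory of $\tilde f$ ending at zero. It is smooth in $(\xi,\pi)$ and vanishes for $\xi=0$.

The derivatives $D_\xi\zeta_i$ are bounded on $\Omega$. Backward induction in (17) then gives $D_\xi(z_i-\zeta_i)=O(\varepsilon)$, uniformly in $\xi$ and $\pi$. For small $\varepsilon$, the map $X_\pi:\xi\mapsto x_0$ is therefore a diffeomorphism of $\mathbb R^n$. Its inverse is smooth jointly in $(x_0,\pi)$ by the inverse function theorem. Define
$$\kappa(x,\pi)=u_0\quad\text{evaluated at }\xi=X_\pi^{-1}(x). \tag{18}$$
The same estimates give $|z_i|\le C|x_0|$ with a uniform constant $C$.

*The plan reproduces its tail.* Let $\pi$ and $\pi^+$ be consecutive windows of a signal in $\mathcal P$. By (15), the linear plan for $(\xi_1,\pi^+)$ is $(\zeta_1,\dots,\zeta_{\nu-1},0)$.

Apply (17) to this plan. The first backward step returns $\Psi^{-1}(0)=0$. The remaining steps are then identical to those that produced $z_{\nu-1},\dots,z_1$. Hence the corrected plan is $(z_1,\dots,z_{\nu-1},0)$, and in particular $X_{\pi^+}(\xi_1)=x_1$. Since $X_{\pi^+}$ is injective, this is the plan that (18) selects at $x_1$.

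By induction, the closed loop of $\tilde f$ follows its initial plan and reaches zero at time $\nu$. If $|x(0)|\le\varepsilon/C$, this trajectory stays where $\tilde f=f$.

Finally, multiply $\kappa$ by a smooth function of $\pi$ that equals $1$ on $\mathcal W$ and has compact support in $\Omega$. This defines the feedback for all forecasts.

2) Differentiate $x(\nu)=0$ with respect to $x(0)$ at the origin. With $U=(u(0),\dots,u(\nu-1))$,
$$A_{\nu-1}\cdots A_0+S_0\,\frac{\partial U}{\partial x(0)}=0 .$$
The first term is invertible, so $S_0$ has rank $n$. $\square$

**Remark 3.** For invertible $A_k$, a common $\nu$ need not be assumed. The signals that are controllable on $[0,\nu-1]$ form open subsets of $\mathcal P$ that increase with $\nu$. If every signal is controllable on some such interval, compactness gives (C$_\nu$) for some $\nu$.

### 3.3. Limits on the horizon and the regularity

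**Theorem 3.**

1) *For each $\nu\ge2$ there is a single-input linear system satisfying (C$_\nu$) with the following property. Take any controller that knows $p$ only up to time $k+\nu-2$ when choosing $u(k)$, even one with memory or discontinuities. Then there are arbitrarily small initial states, and admissible signals, for which the state never reaches zero.*

2) *There is a scalar linear system satisfying (C$_2$) for which no real-analytic feedback with a finite horizon is locally dead-beat in any number of steps.*

**Proof.** 1) Let $n=\nu$, and let $A$ be the cyclic shift $Ae_i=e_{i+1}$, with indices modulo $\nu$. Take $B_k=e_1+p(k)e_\nu$ and $\mathcal P=\{0,\tfrac12\}^{\mathbb Z}$.

The states at time $k$ that can reach zero in $j$ steps form the subspace
$$Z_k^j=\operatorname{span}\{e_{1-i}+p(k+i-1)\,e_{-i}:\ 1\le i\le j\}.$$
For $j=\nu$, these vectors form a permutation matrix plus a matrix of norm at most $\frac12$. Hence (C$_\nu$) holds.

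The subspace $Z_k^{\nu-1}$ is obtained from $Z_k^{\nu-2}$ by adding the vector $e_2+p(k+\nu-2)e_1$. Triangularity gives $Z_k^{\nu-2}\oplus\operatorname{span}\{e_1,e_2\}=\mathbb R^\nu$. So the two values of $p(k+\nu-2)$ give two hyperplanes whose intersection is $Z_k^{\nu-2}$.

Fix the signal up to time $\nu-3$, and take any $x(0)\notin Z_0^{\nu-2}$. Suppose that $x(k)\notin Z_k^{\nu-2}$. Neither this state nor this subspace depends on $p(k+\nu-2)$. That value can therefore be chosen so that $x(k)\notin Z_k^{\nu-1}$. Then $x(k+1)\notin Z_{k+1}^{\nu-2}$ for every input. By induction, the state is never zero.

2) Take
$$x(k+1)=x(k)+p(k)u(k),\qquad p(k)=\cos(\theta+k\pi/2),\quad\theta\in\mathbb R. \tag{19}$$
Condition (C$_2$) holds because $p(k)^2+p(k+1)^2=1$.

Under an analytic feedback, the linearized closed-loop multiplier at time $k$ is $\Lambda(\theta+k\pi/2)$ for an analytic function $\Lambda$. Dead-beat control in $T$ steps requires $\prod_{k<T}\Lambda(\theta+k\pi/2)=0$ for all $\theta$. One factor must then vanish identically. This is impossible, since the input has no effect at $\theta=\pi/2$, where $\Lambda=1$. $\square$

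Unconstrained quadratic MPC with constant weights, with or without a terminal equality, has a gain that is rational in the forecast as long as its optimality system is nonsingular. By part 2), no such design is dead-beat for (19), whatever its horizon.

## 4. Constrained dead-beat MPC

### 4.1. Dead-beat control on the feasible set

Assume (C$_\nu$), and write $\kappa_k(x)$ for the feedback of Theorem 2 at time $k$. Choose $r>0$ and $C\ge1$ such that its trajectories from $|x|\le r$ satisfy (2), stay within norm $C|x|$, and reach zero in $\nu$ steps.

The stage cost penalizes deviation from this feedback, as in [18], together with a smooth state cost that vanishes near the origin:
$$\ell_k(x,u)=|u-\kappa_k(x)|^2+\sigma(4|x|^2/r^2).$$
For a horizon $N\ge\nu$, the optimization is
$$
\begin{aligned}
J^*(k)=\min_{U(k)}\ &\sum_{i=0}^{N-1}\ell_{k+i}\big(x(i|k),u(i|k)\big)\\
\text{s.t. }\ &x(i+1|k)=f\big(x(i|k),u(i|k),p(k+i)\big),\\
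&x(i|k)\in\mathcal X,\quad u(i|k)\in\mathcal U,\quad 0\le i<N,\\
&x(0|k)=x(k),\quad x(N|k)=0 .
\end{aligned}\tag{20}
$$
It uses a forecast of length $N+\nu-1$. The first input of any global minimizer is applied.

**Theorem 4.** *Suppose (C$_\nu$) holds and $x(0)$ can be steered to zero in $N$ steps under (2). Then:*

1) *problem (20) is feasible at all times;*

2) *near the origin the MPC coincides with $\kappa_k$, and the origin is uniformly stable;*

3) *there is $T$, independent of $x(0)$ and $p$, such that $x(k)=0$ for all $k\ge T$.*

**Proof.** 1) Minimizers exist by compactness. As in [7], the tail of an optimal plan followed by a zero input is feasible at the next step. Hence
$$J^*(k+1)\le J^*(k)-\ell_k\big(x(k),u(k)\big). \tag{21}$$

2) Put $r_0=r/(2C)$. If $|x(k)|\le r_0$, the trajectory of $\kappa$ is feasible and has zero cost. By (21), all later stage costs vanish, so the MPC applies $\kappa$ from then on. The state stays within norm $C|x(k)|$, and $x(k+\nu)=0$.

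3) By uniform continuity, there is $\alpha\in(0,1)$ with the following property. If $|x(k)|\le r$, and $|u(l)-\kappa_l(x(l))|^2<\alpha$ for $k\le l<k+\nu$, then $|x(k+\nu)|\le r_0$.

The state cost equals $1$ for $|x|\ge r$. Thus every block of $\nu$ steps with total cost below $\alpha$ ends in the ball of radius $r_0$. By (21), one of the first $\lfloor J^*(0)/\alpha\rfloor+1$ blocks is of this kind. By part 2), the state is zero from time $\nu(\lfloor J^*(0)/\alpha\rfloor+2)$ on. Finally, $J^*(0)$ is uniformly bounded by compactness. $\square$

### 4.2. Smooth feedback on a given domain of attraction

Away from the origin, the minimizer of (20) may be discontinuous. If a smooth stabilizer is already known, finite settling can be added without losing smoothness. The proof uses the convex change of variables of [19] and a slow interpolation between a local and a global design, in the spirit of [20].

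**Theorem 5.** *Suppose (C$_\nu$) holds. Let $\kappa^0$ be a smooth feedback with a finite horizon whose linearized closed loop is exponentially stable, uniformly over $\mathcal P$. For every $r>0$ there is a smooth feedback $\hat\kappa$ with a finite horizon such that:*

1) *$\hat\kappa=\kappa^0$ for $|x|\ge r$, and $\hat\kappa$ is locally dead-beat in $\nu$ steps;*

2) *whenever the trajectory of $\kappa^0$ from $(x(0),p)$ converges to zero, that of $\hat\kappa$ reaches zero in finite time. If the former also satisfies (2), so does the latter.*

**Proof.** Let $\kappa^1$ be the feedback of Theorem 2. For $i=0,1$, write $\kappa^i_k(x)=-K^i_kx+O(|x|^2)$, and let $\Phi_i$ be the transition matrix of $\Lambda^i_k=A_k-B_kK_k^i$. Choose $L$ so that $\|\Phi_i(k+L,k)\|\le\frac12$ for both loops and all signals. Set
$$P^i_k=\sum_{l=0}^{L-1}\Phi_i(k+l,k)^T\Phi_i(k+l,k),\qquad Q^i_k=(P^i_k)^{-1}.$$
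These are smooth positive definite functions of a finite forecast. There are uniform constants $\beta\ge1$ and $\lambda\in(0,1)$ such that $I\preceq P^i_k\preceq\beta I$ and $(\Lambda^i_k)^TP^i_{k+1}\Lambda^i_k\preceq\lambda^2P^i_k$.

The last inequality is equivalent to
$$\begin{bmatrix}\lambda^2Q_k&(A_kQ_k-B_kK_kQ_k)^T\\ A_kQ_k-B_kK_kQ_k&Q_{k+1}\end{bmatrix}\succeq0,$$
which is linear in $(Q,KQ)$. For $t\in[0,1]$, it therefore also holds for
$$Q^t_k=(1-t)Q^0_k+tQ^1_k,\qquad K^t_k=\big((1-t)K^0_kQ^0_k+tK^1_kQ^1_k\big)(Q^t_k)^{-1}.$$

Put $|x|_{t,k}^2=x^T(Q_k^t)^{-1}x$. Then $|x|\le|x|_{t,k}\le\sqrt\beta\,|x|$, and
$$|(A_k-B_kK^t_k)x|_{t,k+1}\le\lambda|x|_{t,k},\qquad |x|_{s,k}^2\le(1+\beta|t-s|)\,|x|_{t,k}^2. \tag{22}$$

For $\mu>0$, let $t(x)=\sigma(\mu\log(r/|x|))$, with $t(0)=1$. This function is smooth. It equals $1$ near the origin and $0$ for $|x|\ge r\exp(-1/\mu)$. With $t=t(x)$, define
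$$\hat\kappa_k(x)=-K^t_kx+(1-t)\big(\kappa^0_k(x)+K_k^0x\big)+t\big(\kappa^1_k(x)+K_k^1x\big).$$
This feedback equals $\kappa^1$ near the origin and $\kappa^0$ for $|x|\ge r\exp(-1/\mu)$, which proves 1).

The successor state is $x^+=(A_k-B_kK^t_k)x+O(|x|^2)$, uniformly in $\mu$. Let $V_k(x)=|x|_{t(x),k}$, and consider $0<|x|\le1$.

If $|x^+|\le\lambda|x|/\sqrt\beta$, then $V_{k+1}(x^+)\le\lambda V_k(x)$. Otherwise the ratio $|x^+|/|x|$ lies between two fixed positive constants, so $|t(x^+)-t(x)|=O(\mu)$. In that case (22) gives
$$V_{k+1}(x^+)\le\big(1+O(\mu)\big)\big(\lambda+O(|x|)\big)V_k(x).$$

Hence, for all small $\mu$, $V$ decreases by a fixed factor on a ball whose radius $r_1$ does not depend on $\mu$. Since $\hat\kappa=O(|x|)$ uniformly in $\mu$, we may shrink $r_1$ so that (2) holds on this ball. Trajectories from $|x|\le r_1/\sqrt\beta$ remain in the ball and converge to zero. By 1), they reach zero in finite time.

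Choose $\mu$ so small that also $r\exp(-1/\mu)<r_1/\sqrt\beta$. The trajectories of $\hat\kappa$ and $\kappa^0$ then coincide until they first enter $|x|\le r_1/\sqrt\beta$. This proves 2). $\square$

**Remark 4.** Without constraints and with invertible $A_k$, Theorems 2 and 5 give a global criterion. A smooth finite-horizon feedback that is locally dead-beat and zeroes every initial state in finite time exists if and only if both of the following hold:

- the linearization is controllable along every signal;
- some smooth finite-horizon feedback makes all trajectories converge to zero and has a uniformly exponentially stable linearization.

## 5. Numerical example

### 5.1. Passing through a singular reachability matrix

Let $A_k=I_2$ and $B_k=(\cos\alpha_k,\sin\alpha_k)^T$, where the angles repeat the pattern $0,\alpha,\pi/4,\pi/2$. The terminal-equality design with horizon $n=2$ gives $K_0=[1\;\;{-\cot\alpha}]$. This gain is unbounded as $\alpha\to0$ and undefined at $\alpha=0$.

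Take $\nu=3$ and $\delta=1/4$. At $\alpha=0$, the forward pass gives $M_{2,2}=I$, so (8) holds at $k=0$. The gains (7) are
$$K_0=[1\;\;0],\qquad K_1=[1\;\;{-1}],\qquad K_2=[\sqrt2\;\;0].$$
The state moves as
$$(x_1,x_2)\to(0,x_2)\to(x_2,x_2)\to(0,0).$$
For $\alpha$ near zero, (8) still holds at $k=0$. The gains vary smoothly, and $x(3)=0$ exactly.

### 5.2. The role of the two cutoffs

Consider (19) with $\nu=2$ and $\delta=1/2$. Write $F_k=\varphi(p(k)^2)$ and $G_k=\gamma(p(k)^2)$. Then $M_{1,k+1}=F_k+G_{k+1}\ge1$, so (8) holds for every $\theta$. The closed-loop multiplier is
$$1-p(k)K_k=\frac{(1-F_k)\,G_{k+1}}{F_k+G_{k+1}} .$$
The product of two consecutive multipliers contains the factor $(1-F_{k+1})G_{k+1}=0$. Also $|K_k|\le\sqrt8$ for all $\theta$.

Choose $\sigma$ with $\sigma(3/2)=1/2$, and let $p(0)=\sqrt3/4$ and $p(1)=-\sqrt{13}/4$. From $x(0)=1$, the inputs are approximately $-1.540$ and $0.370$, and the states are $1,\ 1/3,\ 0$.

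By comparison, minimum-energy MPC with the same horizon and terminal equality applies $u(k)=-p(k)x(k)$. It multiplies the state by $39/256$ every two steps and never reaches zero.

## 6. Conclusion

Dead-beat MPC needs plans that reproduce their own tails, and such plans can be selected smoothly even when the terminal equality has many solutions. For compact shift-invariant signal families, $\nu$-step controllability of the linearization gives a smooth memoryless feedback with horizon $\nu$ and settling time $\nu$. This holds globally for linear systems and locally for nonlinear ones. The condition is necessary when the state Jacobian is invertible. On the larger domains of Section 4, settling is finite but may take more than $\nu$ steps. The threshold (9) and the gain bound have not been optimized.
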